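\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\BP}{\noindent{\bf Proof. }}
\newcommand{\EP}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{Zero forcing sets and controllability:\\ a proof from the definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monshizadeh, Zhang and Camlibel proved that a set of leaders controls every
linear system carried by a simple directed graph, with arbitrary nonzero arc
weights and arbitrary diagonal entries, if and only if it is a zero forcing
set. This note gives a short proof that uses only the definition of
controllability. A curve is drawn between two given states, and the forces,
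read backwards, correct it one coordinate at a time until it is a trajectory.
If the forcing process stalls, suitable weights put the sum of the white
states beyond the reach of the inputs. The proof covers continuous and
discrete time and produces the steering input. It needs no rank test,
eigenvector or invariant subspace.
\end{abstract}

\section{Introduction}

In many networks it is known which agents interact, but not how strongly. One
then looks for leaders that make the system
\[
\dot x=Xx+Uu
\]
controllable for every matrix $X$ that fits a given graph. This property is
called strong structural controllability. For simple directed graphs, with the
diagonal of $X$ left free, Monshizadeh, Zhang and Camlibel
\cite[Thm.~IV.4]{MZC} showed that such leader sets are exactly the zero
forcing sets, a notion that comes from minimum rank problems
\cite{AIM,Hogben}.

One line of work approaches this question through matrix criteria. The proof in
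\cite{MZC} starts from the Hautus test, removes the complex eigenvalue by
changing the diagonal, and shows with partitioned matrices that a force
preserves controllability. The theorem is also a special case of \cite{Jia},
where controllability is reduced to the rank of two pattern matrices. Graphs
with loops are treated in \cite{TD} through constrained matchings. Sufficiency
was obtained earlier in \cite{Burgarth}, by Lie algebraic methods, for
symmetric matrices on connected graphs whose nonzero off-diagonal entries have
one sign. These arguments, and the shorter ones recalled in
Section~\ref{s:problem}, all rest on an algebraic criterion for
controllability.

Another line of work, mostly on partial differential equations, uses
\emph{fictitious controls}: one first allows an input in every equation and
then eliminates the unwanted inputs by differentiation and substitution
\cite{CL,DL}. A finite-dimensional version, based on the Kalman rank
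condition, is used in \cite{KL}.

In this note, we observe that a force is exactly one such elimination step.
This makes the algebraic criteria unnecessary, and the theorem follows from a
one-line identity and one explicit matrix. To the best of our knowledge, it has
not been proved in this way before. The ingredients have precedents. Besides
the method of fictitious controls, we borrow from Willems \cite{Willems} the
idea of patching two motions together. Solving the state equations backwards
is familiar from differential flatness \cite{FLMR} (see \cite{ZF} for
networks), and the triangular structure of a list of forces is well known
(see e.g.\ \cite{TD}). The matrix in the converse is an explicit choice of the
one in \cite{MZC}. For undirected graphs, related matrices appear in
\cite[Prop.~6.3]{Cameron}, and weights of the same kind in
\cite[Prop.~2.4]{HL}. No result of these papers is used in the proof.

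Section~\ref{s:problem} states the problem and says what is simplified.
Section~\ref{s:zfs} recalls the coloring rule. Section~\ref{s:main} contains
the proof, followed by its consequences for subclasses and by an example.
Section~\ref{s:conclusion} concludes.

\section{Problem formulation and motivation}\label{s:problem}

Let $G=(V,E)$ be a directed graph without loops on $V=\{1,\dots,n\}$, where
$n\geq1$. If $(j,i)\in E$, then $i$ is an \emph{out-neighbor} of $j$. The
\emph{qualitative class} of $G$ is
\[
\calQ(G)=\{X\in\R^{n\times n}:\ X_{ij}\neq0\Leftrightarrow(j,i)\in E
\text{ whenever } i\neq j\}.
\]
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Given a leader set
$V_L\subseteq V$, let $U$ be the matrix with columns $e_v$, $v\in V_L$. We
consider the systems
\begin{equation}\label{e:sys}
\sigma x=Xx+Uu,\qquad X\in\calQ(G),
\end{equation}
where $\sigma x=\dot x$ in continuous time and $(\sigma x)(t)=x(t+1)$ in
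discrete time. Such a system is \emph{controllable} if, for all $a,b\in\R^n$,
some input takes $x(0)=a$ to $x(T)=b$ at some time $T>0$. As in \cite{MZC},
$(G;V_L)$ is called controllable if \eqref{e:sys} is controllable for every
$X\in\calQ(G)$.

The shortest arguments we know for the sufficiency of zero forcing have two
stages. First, controllability is turned into linear algebra, by the criterion
of Kalman or that of Hautus (see e.g.\ \cite{Sontag}). The standard proof of
the former uses the Cayley--Hamilton theorem and a duality argument. That of
the latter needs, in addition, a complex eigenvector in an invariant subspace.
Second, an induction along the forces either puts unit vectors into the
reachable subspace (cf.\ \cite{MCT}) or spreads zeros through a left
eigenvector (cf.\ \cite{AIM,Hogben}). The second stage by itself takes only a
few lines, and we do not claim to shorten it. Our simplification is to drop the
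first stage altogether: an induction of the same size is applied to curves, and
it ends with the required input.

\section{Zero forcing sets}\label{s:zfs}

Color the vertices of a set $C\subseteq V$ black and the others white. If a
black vertex $v$ has exactly one white out-neighbor $w$, then $v$ may
\emph{force} $w$, written $v\to w$, and $w$ turns black. Forces are performed
until none is available, and the final black set is the \emph{derived set}
$\calD(C)$. (It does not depend on the order of the forces, and the proof below
works for any order.) If $\calD(C)=V$, then $C$ is a \emph{zero forcing set}.
The least size of such a set is denoted by $Z(G)$.

\section{Zero forcing sets and controllability}\label{s:main}

By a \emph{curve} we mean a smooth map $[0,T]\to\R^n$ in continuous time, and
a sequence $x(0),x(1),\dots$ in discrete time. For a fixed $X\in\calQ(G)$, the
\emph{residual} of a curve $x$ is
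\[
r=\sigma x-Xx .
\]
If $r_i\equiv0$ for all $i\notin V_L$, then $x$ solves \eqref{e:sys} with
$u=U^\top r$. Each force lets us remove one component of the residual.

\begin{lemma}\label{l:step}
Suppose that $v\to w$ when the black set is $C$, and that the residual $r$ of
$x$ vanishes at all vertices outside $C\cup\{w\}$. Then the residual of
\begin{equation}\label{e:corr}
x+\varphi e_v,\qquad \varphi=r_w/X_{wv},
\end{equation}
vanishes at all vertices outside $C$.
\end{lemma}

\BP
The new residual is
\begin{equation}\label{e:res}
r+(\sigma\varphi)e_v-\varphi Xe_v .
\end{equation}
Since $v\in C$, its entry at $i\notin C$ is $r_i-\varphi X_{iv}$. For $i=w$
this is zero by the choice of $\varphi$. For $i\neq w$ both $r_i$ and $X_{iv}$
are zero.
\EP

We can now prove the theorem of \cite{MZC}.

\begin{theorem}\label{t:main}
Let $G$ be a directed graph without loops and let $V_L\subseteq V$. In
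continuous as well as in discrete time, $(G;V_L)$ is controllable if and only
if $V_L$ is a zero forcing set.
\end{theorem}

\BP
\emph{If.} Fix $X\in\calQ(G)$, states $a,b$, and a list of $k$ forces that
leads from $V_L$ to $V$. Starting from any curve, apply Lemma~\ref{l:step} to
these forces from the last to the first. The residual then vanishes outside
$V_L$, so the resulting curve solves \eqref{e:sys}. It remains to start from a
curve whose endpoints $a$ and $b$ are not moved.

In continuous time, take any $T>0$ and any curve that equals $e^{tX}a$ near $0$
and $e^{(t-T)X}b$ near $T$. Near both ends $r=0$, hence $\varphi=0$, so no
correction changes the curve or its residual there.

In discrete time, take $x(t)=X^ta$ for $t\leq k$ and $x(t)=X^{t-k-1}b$ for
$t>k$. Then $r(t)=0$ unless $t=k$. By \eqref{e:res}, each correction spreads
the residual at most one step back in time. So each of the $k$ functions
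$\varphi$ vanishes outside $\{1,\dots,k\}$, and $x(0)=a$ and $x(k+1)=b$ are not
moved.

\emph{Only if.} Suppose that the final white set $W=V\setminus\calD(V_L)$ is
nonempty, and let $d_j$ be the number of white out-neighbors of $j$. Start with
$X_{ij}=1$ for $(j,i)\in E$ and all other entries zero. In each column $j$ with
$d_j>0$, subtract $d_j$ from one entry: from $X_{jj}$ if $j$ is white, and from
$X_{ij}$, for one white out-neighbor $i$, if $j$ is black. A black vertex cannot
force, so in the latter case $1-d_j\neq0$. Hence $X\in\calQ(G)$. The white rows
of $X$ now add up to zero, and the white rows of $U$ are zero. Therefore
\begin{equation}\label{e:sum}
\sigma\sum_{i\in W}x_i=0
\end{equation}
for every input, and $0$ cannot be steered to $e_i$ for $i\in W$.
\EP

\begin{remark}
The continuous-time proof of sufficiency never uses that $X$ is constant. It
applies to any smooth $X:[0,T]\to\calQ(G)$, once the two exponentials are
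replaced by the solutions of $\dot x=X(t)x$ with $x(0)=a$ and with $x(T)=b$.
Time-varying networks are studied in greater generality in \cite{MHM}.
\end{remark}

Minimizing over leader sets gives \cite[Cor.~IV.6]{MZC}.

\begin{corollary}
The least number of leaders for which $(G;V_L)$ is controllable is $Z(G)$.
\end{corollary}

\subsection{Qualitative subclasses}

In \cite{MZC}, a nonempty class $\calQ'\subseteq\calQ(G)$ is called
\emph{sufficiently rich} if every real row vector that annihilates a member of
$\calQ(G)$ also annihilates a member of $\calQ'$. The criteria given there for
such classes, and for symmetric matrices, can be read off from the same
construction.

\begin{corollary}
Suppose that $\calQ'$ is sufficiently rich, or that $E$ is symmetric and
$\calQ'$ consists of all symmetric members of $\calQ(G)$. Then \eqref{e:sys}
is controllable for all $X\in\calQ'$ if and only if $V_L$ is a zero forcing
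set.
\end{corollary}

\BP
Sufficiency is part of Theorem~\ref{t:main}. For necessity, take $W$ and $X$
from its proof. By the argument leading to \eqref{e:sum}, we only need a member
of $\calQ'$ whose white rows add up to zero. In the first case, apply the
definition to $\sum_{i\in W}e_i^\top$. In the second case, the two diagonal
blocks of $X$, indexed by $W$ and by its complement, are already symmetric.
Replace $X_{ji}$ by $X_{ij}$ for all $i\in W$ and $j\notin W$. This gives a
member of $\calQ'$ with the same white rows.
\EP

\subsection{A special case}

Consider the path on the vertices $1,2,3$, with arcs in both directions, in
continuous time. With leader $1$ the forces are $1\to2$ and $2\to3$. For the
adjacency matrix the system is
\[
\dot x_1=x_2+u,\qquad \dot x_2=x_1+x_3,\qquad \dot x_3=x_2 .
\]
Let $y$ be the third coordinate of the starting curve. The correction
\eqref{e:corr} for $2\to3$ sets $x_2=\dot y$, and the one for $1\to2$ sets
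$x_1=\ddot y-y$. The steering input is $u=y^{(3)}-2\dot y$.

With leader $2$ no force is available, and $W=\{1,3\}$. The construction gives
$\dot x_1=-x_2$ and $\dot x_3=x_2$, so no input can change $x_1+x_3$.

\section{Conclusion}\label{s:conclusion}

For simple directed graphs with free diagonal entries, the equivalence between
zero forcing and strong structural controllability has been derived directly
from the two definitions. Each force eliminates one fictitious input, and a
stalled forcing process yields a sum of states that no input affects. Neither
direction requires an algebraic test for controllability.

\end{document}
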